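# Trading with propagators and constraints: a correction and a short proof of the multiplier theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abi Jaber, De Carvalho and Pham study optimal trading with a general propagator under almost sure bounds on the trading rate and on the inventory. Their main theorem gives a unique optimal control and expresses it through four integrable Lagrange multipliers. We show that these multipliers need not exist, even for deterministic data, so the theorem cannot be proved as stated. We prove a corrected theorem under the same hypotheses and with the same formula for the control. The inventory multipliers become non-negative supermartingales, and their slackness conditions refer to the lowest and highest admissible inventories. The remaining assertions, including the sufficiency theorem, are proved unchanged. The argument rests on projection in a Hilbert space and Fatou's lemma, and never uses the dual of $\mathcal L^\infty$.

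**Mathematics Subject Classification:** 49K45, 90C46, 93E20

**Keywords:** Stochastic convex programming, State constraints, KKT conditions, Supermartingales, Fredholm equation, Optimal trading

## 1 Introduction

A trader unwinding a position and the operator of a battery face two kinds of *constraints*.

- **Bounds on the rate** restrict the current decision. Their multipliers are spread over the periods during which they bind.
- **Bounds on the inventory** restrict the sum of all past decisions. Such a bound can determine the whole strategy while binding at a single instant.

A deterministic example shows the difference. Minimize $\frac12\int_0^1u_t^2\,dt$ subject to $\int_0^tu_s\,ds\ge 2t-1$. The solution is $u\equiv1$, and the constraint binds only at $t=1$. An integrable multiplier obeying complementary slackness must vanish, and so it returns the unconstrained solution $u\equiv0$.

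Abi Jaber, De Carvalho and Pham [1] treat both kinds of constraints in a non-Markovian model with transient impact. Their main result, [1, Theorem 2.7], asserts that integrable multipliers exist whenever the admissible set has an interior point. The example above, completed with inactive bounds, contradicts this assertion.

**Contributions.** We do not prove [1, Theorem 2.7] as stated, since its multiplier clause is false. We establish the following instead.

1. The clause fails, and it still fails if random measures are allowed as multipliers (Section 3).
2. Existence, uniqueness, the explicit solution of the Fredholm equation and the sufficiency result [1, Theorem 2.8] hold as stated.
3. The clause holds up to an arbitrarily small error, with no interior point needed (Theorem 2.3(ii)).
4. Under the hypotheses of [1], a corrected clause holds exactly, and it characterizes the optimal control (Theorems 2.3(iii) and 2.4).

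The argument in [1] separates convex sets in $\mathbb R\times(\mathcal L^\infty)^4$, checks a regularity condition, represents the separating functional by finitely additive measures, and applies the Yosida–Hewitt decomposition. None of these steps is needed here. We separate a point from a cone in a Hilbert space and pass to an almost everywhere limit. Apart from textbook Hilbert space and integration theory, the only result quoted without proof is the solvability of Volterra equations with square-integrable kernel.

**Related literature.** The model and the statement under study come from [1]. We know of no other proof or correction of that statement. The solution of the stochastic Fredholm equation is due to Abi Jaber, Neuman and Voß [2, Proposition 5.1], and Section 4.2 reproduces their method.

In deterministic control it is classical that state constraints produce measures as multipliers; see [7]. Cruise, Flatley, Gibbens and Zachary [3] use cumulative multipliers for deterministic storage in discrete time. Our supermartingales play the same role.

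Rockafellar and Wets [11, 12] traced singular multipliers in stochastic programs to constraints that the future induces on the present. They obtained integrable multipliers in discrete time under recourse conditions that exclude this effect; see [5, 6] for recent versions. Our use of extreme inventories applies their idea.

Approximate multipliers without a constraint qualification appear in Thibault [13] and in Jeyakumar, Lee and Dinh [8]. Lemma 5.3 is an elementary instance. Lemma 5.2 is the form of Komlós's theorem [9] used by Delbaen and Schachermayer [4, Lemma A1.1]. Enlarging a dual domain to supermartingales, so that such limits stay in it, follows Kramkov and Schachermayer [10]. The step specific to the present problem is the estimate (5.5), which lets complementary slackness survive the limit.

**Outline.** Section 2 sets up the problem and states the results. Section 3 contains the counterexamples. Sections 4 and 5 contain the proofs.

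**Notations.** Let $T>0$ and let $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\mathbb P)$ satisfy the usual conditions. Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. The space $\mathcal L^p$ consists of the progressively measurable processes in $L^p(dt\otimes\mathbb P)$. Its norm is $\|\cdot\|_p$ and its positive cone is $\mathcal L^p_+$. We write $L^2=L^2([0,T])$. Relations between processes hold $dt\otimes\mathbb P$-a.e. Set

$$\langle f,g\rangle=\mathbb E\int_0^Tf_t\cdot g_t\,dt,\qquad (Ih)_t=\int_0^th_s\,ds,\qquad (I^*\ell)_t=\mathbb E_t\int_t^T\ell_s\,ds .$$

The operator $I^*$ preserves positivity and is bounded on $\mathcal L^1$ and on $\mathcal L^2$. For $(\ell,h)$ in $\mathcal L^1\times\mathcal L^\infty$ or in $\mathcal L^2\times\mathcal L^2$, Fubini's theorem and the tower property give

$$\langle \ell,Ih\rangle=\langle I^*\ell,h\rangle,\tag{1.1}$$

$$I^*(\ell\, Ih)=(I^*\ell)(Ih)+I^*(h\,I^*\ell).\tag{1.2}$$

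For (1.2), write $(Ih)_s=(Ih)_t+\int_t^sh_r\,dr$ for $s\ge t$.

## 2 Problem formulation and main theoretical results

### 2.1 Problem formulation

We keep the setting of [1]. A trading rate $u$ produces the inventory $X^u=X_0+Iu$, where $X_0\in\mathbb R$. The price is $S=P+M$, where $P\in\mathcal L^2$ has finite variation and $M$ is a centered square-integrable martingale. As in [1], the signal $\alpha_t=\mathbb E_t[P_T-P_t]$ is taken to lie in $\mathcal L^2$. The cost is

$$\mathcal J(u)=\mathbb E\left[\int_0^T\Big(S_t+\frac{\gamma(t)}2u_t+\int_0^tK(t,s)u_s\,ds\Big)u_t\,dt-X^u_TS_T\right].$$

The function $\gamma$ is measurable and bounded, with $\inf\gamma>0$. The kernel $K:[0,T]^2\to\mathbb R_+$ is square-integrable and vanishes for $t<s$. It satisfies $\langle f,\mathbf Kf\rangle_{L^2}\ge0$ for all $f\in L^2$, where a bold letter denotes the integral operator of a kernel.

Let $a^1,\dots,a^4\in\mathcal L^\infty$ satisfy $a^1\le a^2$, $a^3\le a^4$ and $a^3_0\le X_0\le a_0^4$. Define the slack and the admissible set by

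$$\sigma(u)=(u-a^1,\ a^2-u,\ X^u-a^3,\ a^4-X^u),\qquad \mathcal U=\{u\in\mathcal L^2:\sigma(u)\ge0\}.$$

The rate bounds force $\mathcal U\subset\mathcal L^\infty$, so this is the admissible set of [1]. Its interior $\operatorname{int}(\mathcal U)$ is always taken in $\mathcal L^\infty$. The problem is to minimize $\mathcal J$ over $\mathcal U$.

### 2.2 The solution of the control problem

The solution has two ingredients: a Fredholm equation, and a decomposition of its source term into multipliers.

**The Fredholm equation.** For $u\in\mathcal L^2$ set

$$(\mathcal Au)_t=\gamma(t)u_t+\int_0^tK(t,s)u_s\,ds+\int_t^TK(s,t)\,\mathbb E_tu_s\,ds .$$

Suppose first that $\gamma\equiv1$, which is the normalization of [1]. Put

$$K_t(s,r)=K(s,r)1_{\{r\ge t\}},\qquad \mathbf D_t=\mathbf{id}+\mathbf K_t+\mathbf K_t^*,\qquad k_t=1_{\{t<\cdot\}}K(\cdot,t).$$

For $f\in\mathcal L^2$ define

$$\begin{aligned}
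b^f_t&=f_t-\langle k_t,\mathbf D_t^{-1}1_{\{t<\cdot\}}\mathbb E_tf_\cdot\rangle_{L^2},\\
B(t,s)&=1_{\{s<t\}}\big(\langle k_t,\mathbf D_t^{-1}1_{\{t<\cdot\}}K(\cdot,s)\rangle_{L^2}-K(t,s)\big),\\
\mathcal Rf&=(\mathbf{id}-\mathbf B)^{-1}b^f .
\end{aligned}\tag{2.1}$$

The explicit formula of [1] is $\hat u=\mathcal R(\alpha+\varphi)$. For general $\gamma$, set $\mathcal Rf=\gamma^{-1/2}\widetilde{\mathcal R}(\gamma^{-1/2}f)$, where $\widetilde{\mathcal R}$ is given by (2.1) for the kernel $\widetilde K(t,s)=K(t,s)/\sqrt{\gamma(t)\gamma(s)}$.

**The multipliers.** For $\lambda\in(\mathcal L^1)^4$ set

$$\Phi(\lambda)=\lambda^1-\lambda^2+I^*\lambda^3-I^*\lambda^4 .$$

By (1.1), and under the same integrability conditions,

$$\langle\lambda,\sigma(v)\rangle=\langle\lambda,\sigma(u)\rangle+\langle\Phi(\lambda),v-u\rangle.\tag{2.2}$$

Theorem 2.7 of [1] states that $\mathcal J$ has a unique minimizer $\hat u$ on $\mathcal U$ when $\mathcal U\ne\emptyset$. It adds the following clause.

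> **(C)** If $\operatorname{int}(\mathcal U)\neq\emptyset$, there is $\lambda\in(\mathcal L^1_+)^4$ with $\Phi(\lambda)\in\mathcal L^2$, $\hat u=\mathcal R(\alpha+\Phi(\lambda))$, and $\langle\lambda^i,\sigma^i(\hat u)\rangle=0$ for $i=1,\dots,4$.

We repair (C) by two changes. First, $I^*\lambda^3$ and $I^*\lambda^4$ are non-negative supermartingales of a special form, and we drop the special form.

**Definition 2.1.** The cone $\mathcal Y$ consists of all $Y\in\mathcal L^1_+$ such that $(Y_t)_{t\in D}$ is a supermartingale for some set $D\subset[0,T]$ of full Lebesgue measure.

Second, we replace $a^3$ and $a^4$ by the bounds that the four constraints jointly impose.

**Lemma 2.2.** If $\mathcal U\ne\emptyset$, there are $\underline u,\overline u\in\mathcal U$ whose inventories $\underline X,\overline X$ satisfy $\underline X\le X^u\le\overline X$ for all $u\in\mathcal U$.

*Proof.* See Section 4.1. ∎

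These two controls do not depend on the cost. For a battery with $|u|\le u^{\max}$ and $0\le X^u\le X^{\max}$, one has $\underline X_t=(X_0-u^{\max}t)^+$ and $\overline X_t=(X_0+u^{\max}t)\wedge X^{\max}$.

**Theorem 2.3.** Assume $\mathcal U\neq\emptyset$.

**(i)** The cost $\mathcal J$ has a unique minimizer $\hat u$ on $\mathcal U$. The process $\varphi=\mathcal A\hat u-\alpha$ lies in $\mathcal L^2$, and $\hat u=\mathcal R(\alpha+\varphi)$.

**(ii)** There are $\lambda_n\in(\mathcal L^2_+)^4$ such that $\langle\lambda_n,\sigma(\hat u)\rangle\to0$, and such that $\Phi(\lambda_n)\to\varphi$ and $\mathcal R(\alpha+\Phi(\lambda_n))\to\hat u$ in $\mathcal L^2$.

**(iii)** If $\operatorname{int}(\mathcal U)\ne\emptyset$, there are $\lambda^1,\lambda^2\in\mathcal L^1_+$ and $Y^3,Y^4\in\mathcal Y$ such that

$$\varphi=\lambda^1-\lambda^2+Y^3-Y^4,\tag{2.3}$$

$$\langle\lambda^1,\hat u-a^1\rangle=\langle\lambda^2,a^2-\hat u\rangle=\langle Y^3,\hat u-\underline u\rangle=\langle Y^4,\overline u-\hat u\rangle=0.\tag{2.4}$$

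*Proof.* See Section 4 for (i), and Sections 5.2 and 5.3 for (ii) and (iii). ∎

The converse needs no interior point. Case (a) below is [1, Theorem 2.8].

**Theorem 2.4.** Let $u^*\in\mathcal U$ solve $\mathcal Au^*=\alpha+\varphi^*$. Then $u^*=\hat u$ in each of the following cases.

**(a)** $\varphi^*=\Phi(\lambda)$ for some $\lambda\in(\mathcal L^1_+)^4$ with $\langle\lambda,\sigma(u^*)\rangle=0$.

**(b)** $\varphi^*=\lambda^1-\lambda^2+Y^3-Y^4$ for some $\lambda^1,\lambda^2\in\mathcal L^1_+$ and $Y^3,Y^4\in\mathcal Y$ that satisfy (2.4) with $u^*$ in place of $\hat u$.

*Proof.* See Section 5.4. ∎

**Remark 2.5 (Reading the slackness conditions).** Suppose that $Y^3_t=\mathbb E_t[\mu((t,T])]$ for a non-negative random measure $\mu$. Then

$$\langle Y^3,\hat u-\underline u\rangle=\mathbb E\int_{(0,T]}(X^{\hat u}_t-\underline X_t)\,\mu(dt),$$

so (2.4) says that $\mu$ is carried by $\{X^{\hat u}=\underline X\}$. Since $a^3\le\underline X\le X^{\hat u}\le\overline X\le a^4$, any $\lambda$ as in (C) satisfies (2.3)–(2.4) with $Y^i=I^*\lambda^i$. The corrected statement therefore retains the multipliers of [1] whenever they exist.

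## 3 Counterexamples in optimal execution and energy storage

In this section $K=0$ and $\gamma\equiv1$. Thus $\mathcal R$ is the identity and, by (4.1) below, $\mathcal J(u)=\frac12\|u-\alpha\|_2^2$ up to a constant.

**Example 3.1 (A purchase schedule).** Take $T=1$, $S=0$, $X_0=0$ and

$$a^1=-3,\qquad a^2=3,\qquad a^3_t=2t-1,\qquad a^4=3 .$$

All four slacks of $u\equiv2$ are at least $1$, so $\operatorname{int}(\mathcal U)\ne\emptyset$. By continuity of $X^u$, every admissible control has $\int_0^1u_t\,dt\ge1$, and hence $\|u\|_2\ge1$. The admissible control $u\equiv1$ attains this bound, so $\hat u\equiv1$.

Now $\sigma(\hat u)_t=(4,\,2,\,1-t,\,3-t)$ is strictly positive for $t<1$. The slackness conditions in (C) force $\lambda=0$, and then $\mathcal R(\alpha+\Phi(\lambda))=0\ne\hat u$. **Hence (C) is false.** Theorem 2.3(iii) holds with $Y^3\equiv1$ and the other multipliers zero.

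The failure is not tied to the terminal date or to moving bounds.

**Example 3.2 (A battery).** Take $T=2$, $X_0=1$, and the constraints $|u|\le3$ and $0\le X^u\le2$. Let $S=P=2\cdot1_{[1,2]}$, so that $\alpha=2\cdot 1_{[0,1)}$. The control $0$ is interior.

Admissibility gives $\int_0^1u_t\,dt\le1$. It follows that $\hat u=1_{[0,1)}$ and $\varphi=-1_{[0,1)}$. The rate bounds never bind, so (C) would give $\varphi=I^*(\lambda^3-\lambda^4)$. Then $t\mapsto\mathbb E\varphi_t$ would agree a.e. with a continuous function, which it does not. Theorem 2.3(iii) holds with $Y^4=1_{[0,1)}$ and the other multipliers zero.

Dirac masses would rescue these two examples. The next one shows why the bounds must also be changed.

**Example 3.3 (A constraint that never binds).** Let $\Omega=(0,1)$ with Lebesgue measure, and let $\xi(\omega)=\omega$. Up to null sets, let $\mathcal F_t$ be trivial for $t<\frac12$ and generated by $\xi$ for $t\ge\frac12$. Keep the data of Example 3.1, except that $a^3_t=-1$ for $t<\frac12$ and $a^3_t=\xi$ for $t\geq\frac12$. All slacks of $\frac52\,1_{[0,1/2)}$ are at least $\frac14$, so $\operatorname{int}(\mathcal U)\ne\emptyset$.

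For $u\in\mathcal U$, the value $X^u_{1/2}$ is deterministic and a.s. at least $\xi$. It is therefore at least $1$. It follows that $\hat u=\varphi=2\cdot1_{[0,1/2)}$.

On every path, all four slacks of $\hat u$ are at least $1-\xi>0$ at all times. Non-negative random measures satisfying complementary slackness for $a^1,\dots,a^4$ must then vanish, although $\varphi\ne0$. On the other hand $\underline X_{1/2}=1$, and Theorem 2.3(iii) holds with $Y^3=\varphi$ and the other multipliers zero.

**Remark 3.4 (The step that fails in [1]).** The proof of [1, Lemma 6.6] asserts that the adjoint of $I$ on $(\mathcal L^\infty)^\star$ maps singular functionals to singular functionals. Let $\psi$ be a weak-$\star$ cluster point of the densities $n1_{[T-1/n,T]}$. It annihilates every process that vanishes on some interval $[T-\eta,T)$, so it is singular. Since $Ih$ is Lipschitz in time with constant $\|h\|_\infty$, we have $\psi(Ih)=\mathbb E\int_0^Th_t\,dt$. The image of $\psi$ under the adjoint is thus absolutely continuous, with density $1$.

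## 4 Existence and uniqueness of an optimal control

This section proves Theorem 2.3(i) and Lemma 2.2.

### 4.1 A projection in $\mathcal L^2$

Since $\mathbb E_t[S_T-S_t]=\alpha_t$, the tower property gives

$$\mathcal J(u)=\tfrac12\langle\mathcal Au,u\rangle-\langle\alpha,u\rangle-X_0\mathbb E[S_T],\tag{4.1}$$

where

$$\langle\mathcal Au,v\rangle=\langle\gamma u,v\rangle+\langle\mathbf Ku,v\rangle+\langle u,\mathbf Kv\rangle .$$

This bilinear form is symmetric and bounded, and $\langle\mathcal Au,u\rangle\ge(\inf\gamma)\|u\|_2^2$. It is therefore an equivalent inner product on $\mathcal L^2$, and $\mathcal A$ has a bounded inverse.

The set $\mathcal U$ is non-empty, convex, bounded and closed in $\mathcal L^2$. By (4.1), minimizing $\mathcal J$ means projecting $\mathcal A^{-1}\alpha$ onto $\mathcal U$ for the new inner product. So there is a unique minimizer $\hat u$, and it is the only element of $\mathcal U$ satisfying

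$$\langle\mathcal A\hat u-\alpha,\,u-\hat u\rangle\ge0,\qquad u\in\mathcal U.\tag{4.2}$$

*Proof of Lemma 2.2.* For $u,v\in\mathcal U$ set $w=u1_{\{X^u\le X^v\}}+v1_{\{X^u>X^v\}}$. A Lipschitz function $z$ satisfies $(z^+)'=z'1_{\{z>0\}}$ a.e. Hence $X^w=X^u\wedge X^v$, and $w\in\mathcal U$.

Let $\underline u$ minimize the continuous affine functional $u\mapsto\langle1,X^u\rangle$ on the weakly compact set $\mathcal U$. For any $u\in\mathcal U$, the inventory $\underline X\wedge X^u$ is admissible. Thus $\langle1,\underline X\wedge X^u\rangle\ge\langle1,\underline X\rangle$, which forces $\underline X\le X^u$. The construction of $\overline u$ is symmetric. ∎

### 4.2 The explicit formula

It remains to show that $\mathcal R=\mathcal A^{-1}$. We follow [2]. The kernel $\widetilde K$ satisfies the same assumptions as $K$. Moreover $\mathcal A=\gamma^{1/2}\widetilde{\mathcal A}\gamma^{1/2}$, where $\widetilde{\mathcal A}$ is built from $\widetilde K$ with $\gamma$ replaced by $1$. So we may assume $\gamma\equiv1$.

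We first check that (2.1) is well defined. For $g\in L^2$, the Volterra property gives

$$\langle g,\mathbf K_tg\rangle_{L^2}=\langle 1_{[t,T]}g,\mathbf K1_{[t,T]}g\rangle_{L^2}\ge0 .$$

Hence $\mathbf D_t\ge\mathbf{id}$ and $\|\mathbf D_t^{-1}\|\le1$. Also $t\mapsto\mathbf D_t$ is norm continuous. Therefore $B$ is measurable, and

$$|B(t,s)|\le\|k_t\|_{L^2}\|k_s\|_{L^2}+K(t,s).$$

So $B$ is a square-integrable Volterra kernel. For every such kernel, $\mathbf{id}-\mathbf B$ is invertible on $L^2$ [14, Chapter I].

Now let $\mathcal Au=f$ and set $m_t=1_{\{t<\cdot\}}\mathbb E_tu_\cdot$. Conditioning the equation at times $s>t$ on $\mathcal F_t$ gives

$$\mathbf D_tm_t=1_{\{t<\cdot\}}\Big(\mathbb E_tf_\cdot-\int_0^tK(\cdot,r)u_r\,dr\Big).$$

Solve for $m_t$ and substitute it in the equation at time $t$, which reads

$$u_t+(\mathbf Ku)_t+\langle k_t,m_t\rangle_{L^2}=f_t .$$

The result is $u=b^f+\mathbf Bu$, that is, $u=\mathcal Rf$. This proves Theorem 2.3(i). ∎

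## 5 Proof of Theorems 2.3 and 2.4

### 5.1 Two standard lemmas

**Lemma 5.1.** If $Y\in\mathcal Y$, $h\in\mathcal L^\infty$ and $Ih\ge0$, then $\langle Y,h\rangle\ge0$.

*Proof.* Let $Z=Ih$. Extend $Z$ by $0$ before time $0$, and $Y$ by $0$ after time $T$. For $\eta>0$,

$$\mathbb E\int_0^TY_t\,\frac{Z_t-Z_{t-\eta}}\eta\,dt=\frac1\eta\,\mathbb E\int_0^T(Y_t-\mathbb E_tY_{t+\eta})Z_t\,dt\ge0 .$$

The difference quotients are bounded by $\|h\|_\infty$ and tend to $h$ a.e. as $\eta\downarrow0$. Dominated convergence gives the claim. ∎

**Lemma 5.2** (see [4, 9]). Let $(x_n)$ be a bounded sequence in $(\mathcal L^1_+)^4$. There are $y_n\in C_n:=\operatorname{conv}\{x_k:k\ge n\}$ converging a.e. to an element of $(\mathcal L^1_+)^4$.

*Proof.* Let $H(x)=\sum_i\|\sqrt{x^i}\|_1$. The numbers $s_n=\sup_{C_n}H$ are finite and decrease to a limit $s$. Choose $y_n\in C_n$ with $H(y_n)\ge s_n-1/n$.

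For $p,q\ge0$ and $r=\sqrt{(p+q)/2}$, one has

$$(\sqrt p-\sqrt q)^2=4r^2-(\sqrt p+\sqrt q)^2\le 8r\Big(r-\frac{\sqrt p+\sqrt q}2\Big).$$

For $k\ge n$, the Cauchy–Schwarz inequality then gives

$$\Big\|\sqrt{y_n^i}-\sqrt{y_k^i}\Big\|_1^2\le8s_1\Big(H\Big(\frac{y_n+y_k}2\Big)-\frac{H(y_n)+H(y_k)}2\Big)\le8s_1\Big(s_n-s+\frac1n\Big).$$

So each sequence $(\sqrt{y^i_n})$ is Cauchy in $\mathcal L^1$, and a subsequence of $(y_n)$ converges a.e. The limit is integrable by Fatou's lemma. ∎

### 5.2 An approximate Lagrange stationary equation

Since $\mathcal R=\mathcal A^{-1}$ is continuous, the next lemma proves Theorem 2.3(ii).

**Lemma 5.3.** The point $(\varphi,0)$ belongs to the closure in $\mathcal L^2\times\mathbb R$ of the convex cone

$$\big\{(\Phi(\lambda),\langle\lambda,\sigma(\hat u)\rangle):\lambda\in(\mathcal L^2_+)^4\big\}.$$

*Proof.* Otherwise, separation in this Hilbert space gives $(h,\rho)\in\mathcal L^2\times\mathbb R$ with

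$$\langle\varphi,h\rangle<0\le\langle\Phi(\lambda),h\rangle+\rho\langle\lambda,\sigma(\hat u)\rangle,\qquad\lambda\in(\mathcal L^2_+)^4 .$$

These inequalities persist when $\rho$ is increased, because $\sigma(\hat u)\ge0$. They also persist when $(h,\rho)$ is multiplied by a positive number. So we may take $\rho=1$.

By (2.2), the right-hand side then equals $\langle\lambda,\sigma(\hat u+h)\rangle$. As $\lambda\ge0$ is arbitrary, $\hat u+h\in\mathcal U$. Now $\langle\varphi,h\rangle<0$ contradicts (4.2). ∎

### 5.3 The Lagrange multipliers: proof of Theorem 2.3(iii)

Replace $(a^3,a^4)$ by $(\underline X,\overline X)$ in the definition of $\sigma$. By Lemma 2.2 this leaves $\mathcal U$ unchanged, and hence also $\hat u$ and $\varphi$. Lemma 5.3, applied to the new bounds, gives $\lambda_n\in(\mathcal L^2_+)^4$ with

$$\varphi_n:=\Phi(\lambda_n)\to\varphi\ \text{ in }\mathcal L^2,\qquad\langle\lambda_n,\sigma(\hat u)\rangle\to0.\tag{5.1}$$

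Write $Y_n^i=I^*\lambda^i_n\in\mathcal Y$ for $i=3,4$. Set $x_n=(\lambda_n^1,\lambda_n^2,Y_n^3,Y_n^4)$ and $c=\|a^2-a^1\|_\infty$. Any two admissible controls differ by at most $c$.

Since $\operatorname{int}(\mathcal U)\ne\emptyset$, there are $u^\circ$ and $\varepsilon>0$ with $u^\circ\pm\varepsilon\in\mathcal U$. Consequently

$$\sigma(u^\circ)_t\ge\varepsilon\,(1,1,t,t),\qquad\overline X_t-\underline X_t\ge2\varepsilon t.\tag{5.2}$$

**First step: the multipliers converge.** By (1.1) with $h=1$, we have $\mathbb E\int_0^Tt\lambda^i_{n,t}\,dt=\|Y^i_n\|_1$ for $i=3,4$. So (5.2) and (2.2) give

$$\varepsilon\sum_{i=1}^4\|x^i_n\|_1\le\langle\lambda_n,\sigma(u^\circ)\rangle=\langle\lambda_n,\sigma(\hat u)\rangle+\langle\varphi_n,u^\circ-\hat u\rangle .$$

The right-hand side is bounded in $n$ by (5.1).

The vector $x_n$ is linear in $\lambda_n$, and (5.1) is preserved when $\lambda_n$ is replaced by a convex combination of $\lambda_n,\lambda_{n+1},\dots$ By Lemma 5.2 we may therefore assume that

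$$x_n\to x=(\lambda^1,\lambda^2,Y^3,Y^4)\in(\mathcal L^1_+)^4\quad\text{a.e.}$$

Letting $n\to\infty$ in $\varphi_n=\lambda_n^1-\lambda_n^2+Y_n^3-Y_n^4$ gives (2.3).

For $t$ in a set of full measure, $Y^i_t$ is integrable and $Y^i_{n,t}\to Y^i_t$ a.s. For $s<t$ in this set, the conditional Fatou lemma gives $\mathbb E_sY^i_t\le Y^i_s$. Hence $Y^3,Y^4\in\mathcal Y$, and only (2.4) remains.

**Second step: $Y_n^3$ and $Y_n^4$ are not both large.** Set

$$N_n=I^*\big(\lambda_n\cdot\sigma(\hat u)+c|\varphi_n|\big).$$

Since $\lambda_n\cdot\sigma(\hat u)\ge0$, it follows from (5.1) that

$$N_n\to c\,I^*|\varphi|\quad\text{in }\mathcal L^1.\tag{5.3}$$

Let $v\in\mathcal U$ and $h=v-\hat u$. Apply $I^*$ to the identity

$$\lambda_n\cdot\sigma(v)=\lambda_n\cdot\sigma(\hat u)+(\lambda^1_n-\lambda^2_n)h+(\lambda^3_n-\lambda^4_n)Ih$$

and use (1.2). We obtain

$$\begin{aligned}I^*(\lambda_n\cdot\sigma(v))&=I^*\big(\lambda_n\cdot\sigma(\hat u)+\varphi_nh\big)+(Y_n^3-Y_n^4)Ih\\&\le N_n+(Y_n^3-Y_n^4)(X^v-X^{\hat u}).\end{aligned}\tag{5.4}$$

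Take $v=\underline u$. By (5.2), the left-hand side at time $t$ is at least

$$\mathbb E_t\int_t^T\lambda^4_{n,s}(\overline X_s-\underline X_s)\,ds\ge2\varepsilon t\,Y^4_{n,t},$$

and the last term of (5.4) is non-positive on $\{Y_n^3\ge Y_n^4\}$.

Take instead $v=\overline u$. Then the left-hand side is at least $2\varepsilon t\,Y^3_{n,t}$, and the last term is non-positive on $\{Y_n^3\le Y_n^4\}$. Together, the two cases give

$$2\varepsilon t\,\big(Y^3_{n,t}\wedge Y^4_{n,t}\big)\le N_{n,t}.\tag{5.5}$$

**Third step: slackness passes to the limit.** For $v\in\mathcal U$ define the process

$$F(x,v)=\lambda^1(v-a^1)+\lambda^2(a^2-v)+Y^3(v-\underline u)+Y^4(\overline u-v),$$

and define $F(x_n,v)$ in the same way.

For every $\delta\in(0,T]$, each of the four terms of $F(x,\hat u)$ and of $F(x_n,\hat u)$ has a non-negative integral over $[0,\delta]\times\Omega$. This is clear for the first two terms. For the other two, apply Lemma 5.1 to $h=(\hat u-\underline u)1_{[0,\delta]}$ and to $h=(\overline u-\hat u)1_{[0,\delta]}$.

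In particular, by the case $\delta=T$, (2.4) follows once we show that

$$\mathbb E\int_0^TF(x,\hat u)\,dt\le0.\tag{5.6}$$

We have $F(x_n,\hat u)=F(x_n,v)+\varphi_n(\hat u-v)$ for every $v\in\mathcal U$. Moreover $F(x_n,\underline u)\ge-cY_n^4$ and $F(x_n,\overline u)\ge-cY_n^3$. With (5.5), this gives, on $[\delta,T]\times\Omega$,

$$F(x_n,\hat u)\ge-c\big(|\varphi_n|+Y_n^3\wedge Y_n^4\big)\ge-g_n,\qquad g_n:=c\Big(|\varphi_n|+\frac{N_n}{2\varepsilon\delta}\Big).$$

By (5.1) and (5.3), the sequence $(g_n)$ converges in $\mathcal L^1$, and a.e. along a subsequence. Apply Fatou's lemma to $F(x_n,\hat u)+g_n$ along this subsequence:

$$\begin{aligned}\mathbb E\int_\delta^TF(x,\hat u)\,dt&\le\liminf_n\mathbb E\int_\delta^TF(x_n,\hat u)\,dt\\&\le\liminf_n\mathbb E\int_0^TF(x_n,\hat u)\,dt=\lim_n\langle\lambda_n,\sigma(\hat u)\rangle=0 .\end{aligned}$$

The second inequality uses the non-negativity over $[0,\delta]\times\Omega$. The two equalities use (1.1) and (5.1). Since $F(x,\hat u)\in\mathcal L^1$, letting $\delta\downarrow0$ proves (5.6). This completes the proof of Theorem 2.3. ∎

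### 5.4 Proof of Theorem 2.4

Let $u\in\mathcal U$. In case (a), (2.2) gives $\langle\varphi^*,u-u^*\rangle=\langle\lambda,\sigma(u)\rangle\ge0$. In case (b), the slackness conditions and Lemma 5.1 give

$$\langle\varphi^*,u-u^*\rangle=\langle\lambda^1,u-a^1\rangle+\langle\lambda^2,a^2-u\rangle+\langle Y^3,u-\underline u\rangle+\langle Y^4,\overline u-u\rangle\ge0 .$$

In both cases $u^*$ satisfies (4.2), so $u^*=\hat u$. ∎
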